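# The Size Limit of Expressive Hard Pooling for Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling can make a graph neural network more expressive while shrinking its input. We determine how far the input can shrink. We consider one hard pooling layer on large graphs without node features. The layer partitions the nodes in an arbitrary way, and it reduces and connects the parts in the standard way. For connected $n$-node graphs of maximum degree at most a fixed $d\ge3$, with $dn$ even, there is a sharp threshold at $c_d\,n^{1-1/d}$ supernodes, where $c_d=(d^de^{1-d}/d!)^{1/d}$. Below it, no such layer matches the 3-WL test. Above it, some layer followed by two message-passing rounds distinguishes all non-isomorphic graphs. An explicit layer, computable in time $O(n\log n)$, does so with a constant factor more supernodes. If supernodes must be connected, as in edge-based pooling, matching 3-WL permits the removal of only a fraction $O(d^{3/2}4^{-d})$ of the nodes. Without a degree bound, no such layer that always removes a node matches 3-WL.

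## 1 Introduction

Message-passing neural networks (MPNNs) are at most as expressive as the Weisfeiler-Leman (WL) test (Morris et al., 2019; Xu et al., 2019). Higher-order networks overcome this limit by working on larger structures. Pooling takes the opposite route and replaces sets of nodes by supernodes.

Bianchi & Lachi (2023) gave conditions under which pooling preserves the expressivity of an MPNN. Lachi et al. (2025) showed that it can even increase expressivity, either through a powerful selection of supernodes or by contracting edges. They left upper bounds open for operators that connect the supernodes. Their operator XP contracts only one edge, since they expected stronger coarsening to discard information. Sbicego et al. (2026) recover some discarded information by processing the subgraphs inside the supernodes. These results are qualitative. To our knowledge, it was not known how much size reduction is compatible with higher-order expressivity, or whether a sufficiently powerful selection could compensate for any reduction.

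In this work, we answer these questions for one hard pooling layer, with the standard reduce and connect functions, on large graphs without features. Our lower bounds hold for every select function, whatever its computational power.

- **Arbitrary supernodes.** On connected graphs of maximum degree at most a fixed $d\geq 3$, with $dn$ even, $(c_d+o(1))n^{1-1/d}$ supernodes are necessary to match 3-WL. The same number suffices to distinguish *all* such graphs (Theorems 3.1 and 4.4). The latter operator is non-constructive. An explicit one needs $O(n^{1-1/d})$ supernodes (Theorem 4.3).
- **Connected supernodes.** On almost all $d$-regular graphs, the largest fraction of nodes that can be removed while keeping the pooled graphs non-isomorphic is $(4e\sqrt\pi+o_d(1))\,d^{3/2}4^{-d}$. Beyond this fraction, 3-WL cannot be matched (Theorem 3.2 and Proposition 3.3).
- **Unbounded degree.** Removing even one node from every graph rules out matching 3-WL (Theorem 3.4).

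Counting arguments were used by Loukas (2020) to bound the communication that MPNNs need. They also underlie the $\Theta(n^{2-2/d})$ bound on the number of edges of universal graphs (Alon & Capalbo, 2008), which is the square of our threshold. Harmonious colorings keep all edges of a bounded-degree graph distinct using $O(\sqrt n)$ supernodes (Edwards & McDiarmid, 1994), but they need not determine the graph. Our explicit operator borrows the idea of bits-back coding (Hinton & van Camp, 1993; Townsend et al., 2019), which stores information in otherwise free choices.

## 2 Preliminaries

Input graphs are simple and undirected, and all nodes carry the same feature. Asymptotic notation refers to $n\to\infty$. Except in Section 3.2, the degree $d\ge3$ is fixed. We write $\mathcal C_{n,d}$ for the connected $n$-node graphs of maximum degree at most $d$, with one representative per isomorphism class. The 3-WL test is the usual one, equivalent to the folklore 2-WL test. We set

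$$c_d=\Big(\frac{d^d e^{1-d}}{d!}\Big)^{1/d},\qquad \lambda_d=\frac{d}{\binom{2d-2}{d-1}} .$$

For example, $c_3\approx0.85$ and $\lambda_3=1/2$.

### 2.1 Pooling in GNNs

We use the select-reduce-connect description of Grattarola et al. (2022).

**Definition 2.1** (Hard pooling). A **hard pooling operator** consists of three functions.

- `SEL` is arbitrary. It partitions the nodes into supernodes, given by a binary assignment matrix $\mathbf S$.
- `RED` computes the feature of supernode $j$ from the multiset $\{\!\{(\mathbf h_v,s_v^j):v\in\mathcal V\}\!\}$, where the $\mathbf h_v$ come from an MPNN.
- `CON` either uses the weighted adjacency matrix $\mathbf S^\top\mathbf A\mathbf S$ or joins two supernodes whenever an edge runs between them (M-`CON`).

The operator is **edge-based** if every supernode induces a connected subgraph. It **removes** $t$ nodes if it returns $n-t$ supernodes.

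Our constructions use M-`CON` and the injective reduce function M-`RED` of Lachi et al. (2025). We only need that M-`RED` reveals the size of each supernode. `SEL` may break ties, and our lower bounds hold for every fixed way of doing so.

**Definition 2.2** (Lossless, complete). On a given class of graphs, an operator

- **matches 3-WL** if 3-WL distinguishable graphs receive non-isomorphic pooled graphs;
- is **lossless** if non-isomorphic graphs receive non-isomorphic pooled graphs;
- is **complete** if non-isomorphic graphs receive pooled graphs that two WL iterations distinguish.

Each property implies the ones before it. If an operator does not match 3-WL, no invariant network applied to its output can repair this. If it is complete, two injective message-passing layers and a readout distinguish the whole class (Xu et al., 2019).

The **quotient** of a partition is the multigraph with one node per supernode and one edge, possibly a loop, per edge of the input. On a $d$-regular graph, all $\mathbf h_v$ coincide and the size of a supernode is its degree in the quotient divided by $d$. Thus, for given $n$ and $d$, *the quotient determines the pooled graph*.

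### 2.2 Regular Graphs and Their Symmetries

Whenever we discuss $d$-regular graphs, $dn$ is even. Call such a graph **typical** if

- it is connected;
- it has at most $\sqrt n$ cycles of length at most $\log\log n$;
- its nodes have pairwise different distance sequences, i.e., numbers of nodes at distance $1,2,\dots$.

**Fact 2.3** (Bollobás, 1980; 1982a; 1982b; see Wormald, 1999). *A fraction $1-o(1)$ of the isomorphism classes of $d$-regular graphs is typical. The number of these classes is $\Theta(\mu_0)$, where*

$$\mu_0=\frac{(dn-1)!!}{n!\,d!^{\,n}}=e^{o(n)}\Big(\Big(\frac{dn}{e}\Big)^{d/2}\frac{e}{d!\,n}\Big)^n .$$

Typical graphs have no nontrivial automorphism. Since 3-WL computes distances, it gives their nodes distinct colors and distinguishes any two non-isomorphic typical graphs. An operator that matches 3-WL must therefore produce $\Omega(\mu_0)$ different quotients from typical graphs.

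**Lemma 2.4.** *Let $X$ be a connected simple graph with $n$ nodes and maximum degree at most $\Delta$, where $\Delta\geq3$.*

*(a) $|\mathrm{Aut}\,X|\le n\Delta^n$.*

*(b) For every $\eta>0$ there are $\ell\geq 2$ and $\delta>0$, depending only on $\Delta$ and $\eta$, such that the following holds for large $n$. If a set $Y$ of at most $\delta n$ nodes contains all nodes of degree below three and meets all cycles of length at most $\ell$, then $|\mathrm{Aut}\,X|\le e^{\eta n}$.*

*Proof.* We fix nodes one at a time and multiply their orbit sizes under the successive stabilizers. A node within distance $r$ of a fixed node has an orbit of size at most $\Delta^r$. This gives (a).

For (b), let $R$ be even, $L=4R+2$ and $\ell=2L+1$. Call a node *good* if its distance to $Y$ exceeds $L$. At most $\beta n$ nodes are not good, where $\beta=\delta\Delta^{L+1}$. The ball of radius $L$ around a good node induces a tree whose inner nodes have degree at least three.

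Let $U$ be a maximal set of nodes with pairwise distances greater than $R$. The balls of radius $R/2$ around its members are disjoint, so $|U|\le(2^{-R/2}+\beta)n$. Every node is within distance $R$ of $U$. By connectivity, we can order $U$ so that each member after the first is within distance $2R+1$ of an earlier one.

Fixing $U$ fixes every good node $v$. Indeed, take two nodes at distance $R+1$ from $v$ in different branches, and take $u,u'\in U$ within distance $R$ of them. Then $u,u'$ lie in these two branches, within distance $2R+1$ of $v$. Every shortest $u$–$u'$ path stays within distance $L$ of $v$. It is therefore unique and passes through $v$.

Finally, we fix the remaining nodes, each time choosing one adjacent to a fixed node. This yields

$$|\mathrm{Aut}\,X|\le n\,\Delta^{(2R+1)(2^{-R/2}+\beta)n+\beta n}.$$

Choose $R$ large and then $\delta$ small. □

We also use the following form of Hall's theorem.

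**Fact 2.5.** *Suppose that every graph in a finite class has at least $A\ge1$ allowed choices, and that every outcome results from at most $A$ pairs of a graph and a choice. Then one can make one choice per graph so that all outcomes differ.*

## 3 Coarse Pooling Cannot Match 3-WL

We start with arbitrary supernodes.

**Theorem 3.1.** *Let $0<\varepsilon<c_d$. The quotients of $d$-regular $n$-node graphs with at most $(c_d-\varepsilon)n^{1-1/d}$ supernodes fall into at most $e^{-\Omega(n)}\mu_0$ isomorphism classes. Hence, for large $n$, no hard pooling operator with this many supernodes matches 3-WL on connected $d$-regular graphs.*

*Proof.* Let $N=\lfloor(c_d-\varepsilon)n^{1-1/d}\rfloor$, $m=dn/2$ and $P=N(N+1)/2$. After adding isolated nodes, a quotient is a multiset of $m$ edges or loops on $[N]$. Since $d\ge3$, we have $m=o(P)$. The number of such multisets is

$$\binom{P+m-1}{m}\le\Big(\frac{e(P+m)}{m}\Big)^m=e^{o(n)}\Big(\frac{eN^2}{dn}\Big)^{dn/2}.$$

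Dividing by $\mu_0$ gives $e^{o(n)}\big(N^d/(c_d^d\,n^{d-1})\big)^n=e^{-\Omega(n)}$. □

The failure is not confined to a few pairs: the operator can be lossless only on an exponentially small fraction of the $d$-regular graphs. The bound also survives if $o(n)$ arbitrary bits are passed along with the pooled graph. Section 4 shows that it is exact.

### 3.1 Edge-Based Pooling Must Keep a Linear Number of Nodes

Let $H$ be the binary entropy function in nats, and let $g(\tau)=H(\tau)+\tau\log\lambda_d$. This function is strictly concave, vanishes at $0$, is positive near $0$, and is negative at $1$. Let $\tau_d$ be its unique zero in $(0,1)$. Since $H(\tau)\le\tau\log(e/\tau)$, we have $\tau_d\le e\lambda_d$. Numerically,

$$\tau_3<0.78,\qquad\tau_4<0.43,\qquad\tau_5<0.18,\qquad\tau_{10}<0.0006 .$$

**Theorem 3.2.** *Let $\varepsilon>0$. The quotients of typical graphs by partitions into connected supernodes that remove at least $(\tau_d+\varepsilon)n$ nodes fall into at most $e^{-\Omega(n)}\mu_0$ isomorphism classes. Hence, for large $n$, no edge-based operator removing this many nodes matches 3-WL on connected $d$-regular graphs.*

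*Proof.* We may assume $\tau_d+\varepsilon<1$. Choose $\eta>0$ with $g\le-4\eta$ on $[\tau_d+\varepsilon/2,1]$. Choose an integer $B\ge2/\varepsilon$ so large that a set of $dn/2$ edges has at most $e^{\eta n}$ subsets of size at most $n/B$.

**Reduction to small supernodes.** Take a spanning tree of each supernode of a typical graph $\mathcal G$. While some tree has more than $dB$ nodes, root it and cut off a minimal rooted subtree with at least $B$ nodes. Such a subtree has at most $dB$ nodes. After at most $n/B$ cuts, we have a forest $F$ with $t\ge(\tau_d+\varepsilon/2)n$ edges whose trees have at most $dB$ nodes.

Let $X$ be the multigraph obtained by contracting $F$ and keeping all other edges. It has $n-t\geq n/(dB)$ nodes. A tree with $j$ edges becomes a node of degree $d+(d-2)j$. Thus $X$ and the set of cut edges determine the original quotient: contract the cut edges, read off the supernode sizes from the degrees, and restore the tree edges as loops. There are at most $e^{\eta n}$ quotients per $X$.

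**The multigraph $X$ has few automorphisms.** Count loops and pairs of parallel edges as cycles. Distinct cycles of length at most $\ell$ in $X$ lift to distinct cycles of length at most $\ell dB$ in $\mathcal G$. For every fixed $\ell$, there are therefore at most $\sqrt n$ of them.

Apply Lemma 2.4(b) to the underlying simple graph, with $\Delta=d^2B$ and with $Y$ the set of nodes on these cycles. Permuting the half-edges of loops and parallel edges contributes a further factor $e^{O(\sqrt n)}$. So $X$ has at most $e^{2\eta n}$ automorphisms, viewed as permutations of its half-edges.

**Counting the multigraphs.** Let $\mu_t=\sum_X1/|\mathrm{Aut}\,X|$. The sum ranges over all isomorphism classes of multigraphs with $n-t$ nodes, $dn/2-t$ edges, and degrees of the form $d+(d-2)j$ with $j\geq0$. Counting pairings of half-edges gives

$$\mu_t=\frac{(dn-2t-1)!!}{(n-t)!}\sum_{j_1+\dots+j_{n-t}=t}\ \prod_{i=1}^{n-t}\frac1{(d+(d-2)j_i)!}.$$

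The sum has $\binom{n-1}{t}\le\binom nt$ terms. With $w=d!/(2d-2)!$, we have $(d+(d-2)j)!\ge d!\,w^{-j}$. Therefore

$$\frac{\mu_t}{\mu_0}\le\binom nt(w\,d!)^t\prod_{i=0}^{t-1}\frac{n-i}{dn-2i-1}\le2\binom nt\lambda_d^t\le2e^{ng(t/n)}\le2e^{-4\eta n}.$$

Here the factor for $i=0$ is at most $2/d$, every other factor is at most $1/d$, and $w\,d!/d=\lambda_d$.

For each $t$, at most $e^{2\eta n}\mu_t$ multigraphs $X$ occur. Summing over $t$ leaves at most $2n\,e^{-\eta n}\mu_0$ quotients. □

For large $d$, contracting a matching essentially attains this bound.

**Proposition 3.3.** *Let $0<\tau<e\lambda_d/(1+4e\lambda_d)$. For large $n$, some operator that contracts a matching of $\lfloor\tau n\rfloor$ edges is lossless on typical graphs.*

*Proof.* Let $t=\lfloor\tau n\rfloor$. Each chosen edge excludes fewer than $2d$ edges. So every $d$-regular graph has at least

$$\frac{(dn/2-2dt)^t}{t!}=e^{-o(n)}\Big(\frac{ed(1-4\tau)}{2\tau}\Big)^t$$

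matchings of size $t$.

Conversely, fix a pooled graph. It determines the contracted multigraph up to at most $\sqrt n$ additional parallel edges, because these come from cycles of length at most four. This leaves $e^{o(n)}$ possibilities. Each contracted node can be split into two nodes of degree $d$ in $\frac12\binom{2d-2}{d-1}=d/(2\lambda_d)$ ways. As typical graphs are asymmetric, splitting all contracted nodes determines both the graph and the matching.

Thus at most $e^{o(n)}(d/(2\lambda_d))^t$ pairs lead to the same pooled graph. Since $e\lambda_d(1-4\tau)>\tau$, Fact 2.5 applies. □

The optimal fraction thus lies between $e\lambda_d/(1+4e\lambda_d)$ and $e\lambda_d$. Both are asymptotic to $4e\sqrt\pi\,d^{3/2}4^{-d}$ as $d\to\infty$.

### 3.2 Dense Graphs Cannot Spare a Single Node

**Theorem 3.4.** *Let $n\equiv1\pmod4$ be large. No hard pooling operator that removes at least one node from every $\frac{n-1}2$-regular $n$-node graph matches 3-WL on these graphs.*

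*Proof.* Let $\Lambda$ be the number of such graphs on $[n]$. McKay & Wormald (1990) give $\Lambda\ge2^{\binom n2}e^{-O(n\log n)}$. A fraction $1-o(1)$ of these graphs has the following three properties, and we call those graphs *good*.

1. Any two nodes have $(1+o(1))n/4$ common neighbors (Krivelevich et al., 2001).
2. After giving any one node its own color, WL assigns distinct colors to all nodes (Isaev et al., 2026, Theorem 1). Consequently, 3-WL distinguishes the graph from every non-isomorphic graph.
3. Deleting any set $T$ of fewer than $\log^2n$ nodes leaves a graph with at most $n^{2\sqrt n}$ automorphisms.

To see the third property, consider a permutation of $[n]\setminus T$ that moves at least $\sqrt n$ nodes. It moves $\Omega(n^{3/2})$ pairs, so it preserves a uniformly random graph with probability $2^{-\Omega(n^{3/2})}$. This survives a union bound over all sets $T$ and all permutations, as well as conditioning on regularity. At most $n^{2\sqrt n}$ permutations move fewer nodes.

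Good graphs form at least $(1-o(1))\Lambda/n!$ isomorphism classes. We show that they have only $2^{-\Omega(n)}\Lambda/n!$ non-isomorphic quotients with fewer than $n$ nodes. Let $T$ be the union of the supernodes with at least two nodes. We distinguish two cases.

**The set $T$ has at least $\log^2n$ nodes.** There are at most $n^n$ partitions and at most $n^{2n}$ choices for the numbers of loops. Two supernodes with $x$ node pairs between them have $x+1$ possible edge counts, and $x+1\le2^{0.8x}$ for $x\ge2$. At least $|T|(n-1)/2$ node pairs meet $T$. The number of quotients is thus at most

$$n^{3n}\,2^{\binom n2-(n-1)\log^2n/10}\le2^{-n}\Lambda/n!\,.$$

**The set $T$ has fewer than $\log^2n$ nodes.** Consider the pairs $(\Pi,M)$ arising from good graphs, where $\Pi$ is such a partition of $[n]$ and $M$ is the quotient on its parts. There are $2^{o(n)}$ choices for $\Pi$.

Take two nodes $u,v$ in one supernode. By the first property, each has at least $n/5$ neighbors outside $T$ that are not adjacent to the other. Exchanging equally many of these neighbors between $u$ and $v$ preserves all degrees and preserves $M$. So each pair $(\Pi,M)$ arises from at least $2^{\lfloor n/5\rfloor}$ regular graphs, and there are at most $2^{-n/5+o(n)}\Lambda$ pairs.

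The set of pairs is closed under permutations of $[n]$. By the third property, each pair is fixed by at most $|T|!\,n^{2\sqrt n}=2^{o(n)}$ permutations. Hence there are at most $2^{-n/5+o(n)}\Lambda/n!$ orbits. Pairs in the same orbit have isomorphic quotients. □

## 4 Pooling Down to the Threshold Can Be Complete

We now construct complete operators for all of $\mathcal C_{n,d}$, including irregular and highly symmetric graphs. For a map $\varphi:\mathcal V\to[N]$, we call the sets $\varphi^{-1}(j)$ **classes**. Let $Q(\mathcal G,\varphi)$ be the simple loopless graph on $[N]$ in which two classes are adjacent if an edge runs between them.

An MPNN does not see the numbers of the classes. Our first step makes them visible using only a few additional supernodes.

**Definition 4.1** (Anchored map). The map $\varphi$ is **$b$-anchored** if each class contains the closed neighborhoods of $5b$ designated nodes, called **anchors**, and all anchors have pairwise distance at least three.

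**Lemma 4.2.** *Let $\mathcal G$ have no isolated nodes. Let $\varphi$ be $b$-anchored, where $2b<N$ and every class has at most $N$ nodes. Give the classes distinct tags from $\{0,1\}^b$. Then the classes can be refined into $N+b$ supernodes such that two WL iterations on the pooled graph determine the set of tags and which tags are adjacent in $Q(\mathcal G,\varphi)$.*

*Proof.* In each class, reserve five anchors for each position $i\in[b]$. Let $\pi_i$ be a most frequent value of bit $i$ among the tags, and let $J_i$ be the set of classes with this value. From each class in $J_i$, move between one and five of the reserved anchors into a new supernode $Z_i$, so that

$$|Z_i|=N+2i+\pi_i .$$

This is possible because $|J_i|\le N+2i+\pi_i\le2N\le5|J_i|$.

All neighbors of an anchor stay in its class. The classes therefore remain nonempty, adjacency between them is unchanged, and $Z_i$ is adjacent exactly to the classes in $J_i$.

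The $Z_i$ are the only supernodes with more than $N$ nodes, and their sizes reveal $i$ and $\pi_i$. After one iteration, the color of a class tells at which positions its tag agrees with $(\pi_1,\dots,\pi_b)$. After two iterations, it also tells this for every neighboring class. □

Anchors can be chosen greedily, since each one excludes at most $d^2+1$ nodes. We will need only $O(N\log n)=o(n)$ of them.

### 4.1 An Explicit Operator Attains the Optimal Order

Recovering a node from a supernode of size about $s$ takes about $(d-1)\log s$ bits. We store these bits in the choice of the supernode of the preceding node. This needs about $s^{d-1}$ supernodes, which balances $n/s$ at $s=n^{1/d}$.

**Theorem 4.3.** *For large $n$, there is a hard pooling operator with $O(n^{1-1/d})$ supernodes that is complete on $\mathcal C_{n,d}$ for every order of the input nodes. Its select and connect functions run in time $O(n\log n)$. A polynomial-time variant also gives isomorphic graphs isomorphic pooled graphs.*

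*Proof.* Let $s=\lceil n^{1/d}\rceil$. All classes will have at most $2s$ nodes. Let $v_1,\dots,v_n$ be a breadth-first order.

An edge $v_iv_j$ is *open at time $t$* if $i<t\le j$. We list open edges lexicographically by $(i,j)$. For $t\ge2$, the first open edge joins $v_t$ to its parent. Let $Q_t$ be the subgraph of $Q(\mathcal G,\varphi)$ formed by the images of the edges inside $\{v_t,\dots,v_n\}$.

**Records.** The record $r_t$ has one entry for each neighbor $v_j$ of $v_t$ other than its parent, in increasing order of $j$.

- If $j<t$, the entry is the position of $v_jv_t$ among the edges open at time $t$ whose later end lies in class $\varphi(v_t)$.
- If $j>t$, the entry is the position of $\varphi(v_j)$ in the sorted closed neighborhood of $\varphi(v_t)$ in $Q_t$. One further bit tells whether the edge between these two classes is present in $Q_{t+1}$.

An entry has at most $2ds+2(2ds+1)\le7ds$ possible values. Hence $r_2,\dots,r_n$ and the empty record $r_{n+1}$ belong to a fixed set of size $W=O(s^{d-1})$. Crucially, $r_t$ depends on $\varphi$ only through its values on $v_t,\dots,v_n$.

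**Selection.** Put $N=2W+\lceil n/s\rceil$ and $p=\lfloor n/(2d+2)\rfloor$. Let $b=O(\log n)$ be large enough for the tags below. Choose $5bN$ anchors whose closed neighborhoods avoid $v_1,\dots,v_p$. Preassign these neighborhoods to the classes, $5b$ to each.

Process $t=n,\dots,1$, skipping preassigned nodes. The *message* of $v_t$ is $(r_{t+1},\beta_t)$, where $\beta_t$ is a bit specified below. Put $v_t$ into a class that carries this message and has so far received fewer than $s$ nodes in this pass. If there is none, give the message to a class without a message and put $v_t$ there.

At most $n/s$ classes become full, and at most $2W$ others carry a message. So $N$ classes suffice. Each ends with at most $s+5b(d+1)\le2s$ nodes.

For $t>p$, set $\beta_t=0$. When the pass reaches $t=p$, the pairs $(t',r_{t'+1})$ are known for all preassigned nodes $v_{t'}$. Their list takes $O(Nb\log n)=o(p)$ bits. We write it into $\beta_1,\dots,\beta_p$.

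Finally, tag each class with its number, its message if it has one, and the pair $(\varphi(v_1),r_1)$. Apply Lemma 4.2.

**Reconstruction.** From the output of Lemma 4.2 we know $Q_1=Q(\mathcal G,\varphi)$ and all tags. We maintain the following at time $t$:

- the subgraph induced by $v_1,\dots,v_{t-1}$;
- the graph $Q_t$ and the record $r_t$;
- the ordered list of open edges, where $v_iv_j$ is stored as $(i,\varphi(v_j))$.

We obtain $\varphi(v_t)$ from the first open edge, or from the tags if $t=1$. The first open edge and $r_t$ identify all open edges ending at $v_t$, and hence all earlier neighbors of $v_t$. We remove these edges from the list. The remaining entries of $r_t$ give the new open edges in the correct order, and their bits give $Q_{t+1}$.

If $v_t$ is not preassigned, the tag of its class contains $r_{t+1}$ and $\beta_t$. This holds for all $t\le p$. After $p$ steps we therefore know the stored list, which names the preassigned nodes and supplies their missing records. The process thus reconstructs $\mathcal G$, so the operator is complete.

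Each node causes $O(1)$ updates and rank queries in sorted lists, which gives time $O(n\log n)$ on a word RAM. For the invariant variant, first compute a canonical node order. This takes polynomial time for bounded degree (Babai & Luks, 1983). □

### 4.2 The Threshold Is Sharp

To reach the constant $c_d$, we count the preimages of a pooled graph. The obstacle is symmetry: a graph with exponentially many automorphisms reaches the same pooled graph through exponentially many partitions. We show that such graphs are very rare among the preimages of every pooled graph.

**Theorem 4.4.** *Let $\varepsilon>0$. For large $n$, there is a hard pooling operator with at most $(c_d+\varepsilon)n^{1-1/d}$ supernodes that is complete on $\mathcal C_{n,d}$ and gives isomorphic graphs isomorphic pooled graphs.*

*Proof.* Put

$$N=\lfloor(c_d+\varepsilon/2)n^{1-1/d}\rfloor,\quad s=n/N,\quad b=\lceil\log_2N\rceil,\quad k=\lfloor n/\log^2n\rfloor .$$

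Then $c_d^d\,s^{d-1}/N$ tends to a constant less than one, which we write as $e^{-2\eta}$.

For each $\mathcal G\in\mathcal C_{n,d}$, fix $5bN$ anchors and preassign their closed neighborhoods, $5b$ to each class. Given $\varphi$, call an edge *hidden* if it becomes a loop or is parallel to another edge in the quotient. Call $\varphi$ *admissible* if it extends the preassignment, all classes have at most $s+s^{2/3}$ nodes, and at most $k$ edges are hidden.

**Every graph has many admissible maps.** Assign the remaining nodes independently and uniformly. By Chernoff's bound, the size condition holds with probability $1-o(1)$.

Only $O(Nb)$ edges touch preassigned nodes. Any other edge is hidden with probability at most $(2d+1)/N+dn/N^2$. The expected number of hidden edges is thus $O(Nb+n/N+n^2/N^2)=o(k)$. By Markov's inequality, there are at least

$$\tfrac12N^{\,n-5bN(d+1)}=e^{-o(n)}N^n\tag{1}$$

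admissible maps.

**Every outcome has few preimages.** Fix a graph $Q$ on $[N]$. We count the pairs $(\mathcal G,\varphi)$ with $\varphi$ admissible and $Q(\mathcal G,\varphi)=Q$. There are at most $n^N(N^2+1)^k=e^{o(n)}$ choices for the class sizes $n_j$ and the quotient $M$. Fix these as well.

A *splitting* partitions the half-edges of $M$ at each node $j$ into $n_j$ nonempty blocks of size at most $d$. It defines a multigraph $X$ whose nodes are the blocks. Each pair $(\mathcal G,\varphi)$ is determined by a splitting and an isomorphism $\mathcal G\to X$. It therefore suffices to bound $\sum|\mathrm{Aut}\,X|$ over the splittings for which $X$ is simple and connected. We make a case distinction.

**Splittings with $|\mathrm{Aut}\,X|\le e^{\eta n}$.** Pad the half-edges at $j$ to $dn_j$ elements. Every splitting extends to a partition into blocks of size exactly $d$. By Stirling's formula, the total number of splittings is at most

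$$\prod_{j=1}^N\frac{(dn_j)!}{d!^{\,n_j}\,n_j!}\le\prod_{j=1}^N e\sqrt d\,\big(c_d^d\,n_j^{d-1}\big)^{n_j}\le e^{-2\eta n+o(n)}N^n .$$

This case contributes at most $e^{-\eta n+o(n)}N^n$.

**Splittings with $|\mathrm{Aut}\,X|>e^{\eta n}$.** Take $\ell,\delta$ from Lemma 2.4(b) with $\Delta=d$, and put $\gamma=\delta/(\ell+1)$. Then $X$ has at least $\gamma n$ nodes of degree below $d$, or at least $\gamma n$ node-disjoint cycles. Otherwise, the nodes of degree below $d$ together with a maximal family of disjoint cycles of length at most $\ell$ would form a set $Y$ as in the lemma.

We describe a splitting by ordering each block and giving, for every half-edge that is not last in its block, a pointer to its successor. Each pointer has at most $D=2ds$ possible values. There are $\sum_{x}(\deg_X x-1)\le(d-1)n$ pointers. If $\gamma n$ nodes have degree below $d$, there are at most $(d-1-\gamma)n$.

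Suppose instead that $X$ has $\gamma n$ disjoint cycles. At least $\gamma n-k\ge\gamma n/2$ of them contain no hidden edge. We save one pointer on each such cycle $x_1,\dots,x_q$. Begin each block $x_i$ with the half-edge by which the cycle enters, followed by the one by which it leaves. Mark the leaving half-edge of $x_1$, and omit the pointer of the entering half-edge of $x_q$.

To recover the omitted pointer, start at the mark and alternately cross an edge and follow a pointer, until a half-edge with an omitted pointer is reached. Its successor belongs to the edge of $M$ joining the current class to the starting class. This edge is unique because it is not hidden.

For each half-edge, we record whether it is marked, and whether it is last, has a pointer, or has its pointer omitted. The number of splittings in this case is thus at most $6^{dn}D^{(d-1)n-\gamma n/2}$. We have $D^{d-1}=O(N)$ and $D=n^{\Omega(1)}$. Even after multiplying by $|\mathrm{Aut}\,X|\le nd^n$, this case contributes only $e^{-\Omega(n\log n)}N^n$.

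**Choosing the operator.** Every $Q$ results from at most $e^{-\eta n+o(n)}N^n$ pairs, which is less than (1). By Fact 2.5, we can choose one admissible map per graph so that the graphs $Q(\mathcal G,\varphi)$ on $[N]$ are pairwise different. Apply Lemma 4.2 with the class numbers as tags. This gives $N+b\le(c_d+\varepsilon)n^{1-1/d}$ supernodes.

On an arbitrary input, transport the partition from its representative along any isomorphism. The pooled graph does not depend on this choice, up to isomorphism. □

Combining Theorems 3.1 and 4.4 gives our main result.

**Corollary 4.5.** *Fix $d\ge3$ and let $dn$ be even. The least number of supernodes with which a hard pooling operator matches 3-WL on $\mathcal C_{n,d}$ is $(c_d+o(1))\,n^{1-1/d}$. The same holds for being lossless and for being complete.*

Thus, to first order, matching 3-WL on this class takes as many supernodes as distinguishing all of its graphs.

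## 5 Systematization of Pooling Operators

We relate our bounds to the groups of operators studied by Lachi et al. (2025). All statements concern one forward pass on large graphs without features.

**Expressive `SEL` functions.** Their Theorem 4.2 shows that a pooling operator can inherit the expressivity of its select function. For a partition, however, the multisets of assignment values record only the supernode sizes. Theorem 3.4 shows that more computation inside `SEL` cannot close the gap to 3-WL, as long as the result is a partition that always removes a node. For bounded degree, Theorem 4.4 shows that it can.

**XP.** XP contracts a single edge. By Theorem 3.4, even this is too much on dense regular graphs, under the best possible rule for choosing the edge.

**EdgePool.** EdgePool (Diehl, 2019) contracts a maximal matching. In a $d$-regular graph, such a matching has at least $dn/(4d-2)>n/4$ edges. For $d\ge5$ we have $\tau_d\le e\lambda_d\le e\lambda_5<1/4$. By Theorem 3.2, no way of choosing the matching lets this contraction match 3-WL on $d$-regular graphs.

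**ClusterPool.** ClusterPool (Snelleman et al., 2024) merges connected sets of nodes. On $10$-regular graphs, no operator of this kind that removes $0.06\%$ of the nodes matches 3-WL. In contrast, disconnected supernodes allow a complete operator that keeps only $O(n^{0.9})$ nodes.

## 6 Conclusion

We determined how much a hard pooling layer can shrink a featureless graph while retaining higher-order expressivity. For connected graphs of bounded degree, the threshold is $c_d\,n^{1-1/d}$ supernodes. Connected supernodes force a linear size, and dense regular graphs do not allow a reduction of every input.

Our lower bounds concern the first pooling layer. Later layers can coarsen further once message passing has moved the structure into sufficiently precise features. The bounds do not cover soft or overlapping assignments, message passing inside supernodes, or averaging over several random poolings. Our constructions are designed for distinguishing graphs, and we make no claim about their use in learning. We leave open whether a polynomial-time select function can attain the exact constant $c_d$.
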